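# Optimal Features by Gradient Descent: Global Convergence for Regularized Mean-field Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Lee, Yang and Zhang showed that training a wide deep network with an $\ell_{1,2}$ weight penalty becomes a convex problem when the network is described by the distributions of its features. They asked whether Gradient Descent finds the minimum when these distributions are regularized by relative entropy. We give a positive answer for fully-connected networks of any depth, with all layers trained. Proximal Gradient Descent, using a sampled gradient of a smoothed entropy, reaches the global minimum of the regularized objective to any accuracy. The required width and number of steps are polynomial in the inverse accuracy, and the number of steps does not depend on the width. Nothing is assumed about the trajectory. The feature distribution of every hidden layer approaches a unique optimal Gibbs measure. With a small entropy coefficient, the algorithm nearly matches the best norm-regularized network of any width. The proof rests on a duality with one seminorm per layer, in which the back-propagated signals supply a nearly optimal dual point.

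## 1 Introduction

Global convergence theorems for over-parameterized neural networks (NNs) have different strengths for shallow and deep models.

(i) For two-level NNs in the mean-field regime, noisy Gradient Descent minimizes a *regularized* objective [MMN18, HRSS19, NWS22, Chi22]. The minimizer is a unique distribution of hidden units, so the theory identifies the features that are learned.

(ii) For fully-connected deep NNs (DNNs), the available theorems concern the training loss alone. A wide network can fit the data with its last layer, so a small loss says little about the hidden layers.

Fang, Lee, Yang and Zhang [FLYZ20], building on [FGZZ19], proposed a route to a theory of type (i) for DNNs. They describe each layer by the distribution of its *features*, the vectors of values that its units take on the training set. With $\ell_{1,r}$ weight penalties, the objective is then convex after a change of variables [FLYZ20, Theorem 5]. They suggested a relative entropy regularizer to keep the feature distributions spread out, and asked whether Gradient Descent then finds a global minimum [FLYZ20, Section 8, Question (B)]. Their own convergence theorem treats unregularized residual networks and assumes that the flow converges.

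We answer this question for the $\ell_{1,2}$ penalty. The entropy of finitely many units has to be smoothed, and we do so at a scale $\varepsilon$. With $N$ samples, training time $T$ and sufficient width, we prove that the regularized objective is within
$$C\big(T^{-1/(2N+8)}+\sqrt\varepsilon\big)$$
of its infimum over all networks of the same depth. As in [FLYZ20], the training set is fixed and constants depend on it.

### 1.1 Contributions

1. We prove strong duality for the regularized problem and identify the unique optimal feature distribution of every layer (Theorem 1).
2. We bound the optimality gap of any network by quantities computed in back-propagation (Theorem 2).
3. Our main result is global convergence of the objective and of all feature distributions, at finite width and in discrete time (Theorem 3). It applies to the initialization of [FLYZ20].
4. We deduce near-optimality for the objective without entropy, and a dimension-free learning guarantee (Corollaries 5 and 6). We also show that global convergence fails if the $\ell_{1,2}$ penalty is replaced by weight decay (Proposition 2).

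### 1.2 Notations

Write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. Euclidean norms and inner products are $|u|$ and $u\cdot v$. Those of $L^2$ over a probability space are $\|u\|$ and $\langle u,v\rangle$. We write $\gamma$ for the standard Gaussian law in the relevant dimension, $\mathrm{KL}$ for relative entropy, and $\mathcal W$ for the quadratic Wasserstein distance.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend on the data, activation, loss, depth, regularization coefficients, and a bound $M$ when one is given. They never depend on the width, step size, training time or $\varepsilon$.

## 2 Discussions on Global Convergence of DNNs

### 2.1 Challenges in the Regularized Problem

Convexity in the feature distributions does not directly control Gradient Descent on the weights, for three reasons.

First, two units can have the same feature and different weights. The feature distributions are therefore not known to satisfy a closed equation [FLYZ20, Question (A)].

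Second, the penalty bounds the weights between hidden layers in an $L^1$ sense, while the dynamics takes place in $L^2$. We cannot assume that the weights stay bounded or have a limit. Thus it is not enough to study exact stationary points, as [FLYZ20, Property 1] does for three hidden layers with weights that are differentiable functions of the features.

Third, the entropy gradient is not Lipschitz, so the usual comparison between finite and infinite networks is unavailable.

We work directly with the finite network. From its back-propagated signals we construct a lower bound on the objective of *every* network. The same construction shows that the weights grow polynomially more slowly than $\sqrt T$, which makes the lower bound asymptotically tight.

### 2.2 Comparisons with Earlier Results

Pham and Nguyen [PN21, PN20] treat unregularized mean-field networks with three layers and, under a special initialization, with any number of layers. They assume convergence of the dynamics, as do the shallow results [CB18, PPP26] and the maximal-update result [CYZG25]. Chen, Vanden-Eijnden and Bruna [CVB22] obtain linear convergence of the loss for partially trained networks. Tsipory et al. [TGH+26] bound the expected loss of deep networks under Langevin dynamics. For entropic neural ODEs, Daudin and Delarue [DD25] prove local Polyak–Łojasiewicz inequalities. We know of no earlier theorem in which a gradient method reaches the regularized optimum of a fully trained, fully-connected nonlinear DNN in width-independent time.

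Several ingredients come from earlier work. The $\ell_{1,2}$ penalty and the use of a proximal step for it are from [FGZZ19]. Realizing prescribed features by $\ell_2$-regression is from [FLYZ20]. Bounding a duality gap by relative entropy to a Gibbs measure, and then applying a log-Sobolev inequality, is the two-level method of [NWS22, Chi22].

The smoothed entropy is that of Leclerc, Mérigot, Santambrogio and Stra [LMSS20]. They move each particle toward the barycenter of a cell, and in dimension above one they assume a bound on the variance of the cells. We sample a point of the cell instead and need no such assumption.

## 3 Regularized DNN Formulation

### 3.1 Discrete and Continuous DNNs

Let $(x^k,y^k)_{k\in[N]}$ be the data and $X\in\mathbb R^{N\times d}$ the input matrix. Put $n=\max(d,N)$. With the activation $h$ applied entrywise, define
$$\sigma_1(z)=h(Xz/d)\quad(z\in\mathbb R^d),\qquad \sigma_\ell(z)=h(z)\quad(z\in\mathbb R^N,\ \ell\ge2).$$

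A *network* $W$ with $L$ hidden layers consists of probability spaces $\Omega_1,\dots,\Omega_L$ of units, a one-point space $\Omega_{L+1}$, and weights
$$w_1\in L^2(\Omega_1;\mathbb R^d),\qquad w_{\ell+1}\in L^2(\Omega_\ell\times\Omega_{\ell+1}),\quad \ell\in[L].$$
It has *width $m$* if every hidden $\Omega_\ell$ is $[m]$ with the uniform measure. Its features and output are
$$\theta_1=w_1,\qquad \theta_{\ell+1}(j)=\mathbb E_i\,w_{\ell+1}(i,j)\,\sigma_\ell[i],\qquad f=\theta_{L+1},\tag{3.1}$$
where $\sigma_\ell[i]=\sigma_\ell(\theta_\ell(i))$. Let $p_\ell$ be the law of $\theta_\ell$. We write $w=(w_2,\dots,w_{L+1})$ and $\|W\|^2=\|w_1\|^2+\|w\|^2$.

### 3.2 The Learning Problem

Let $\Phi(f)=N^{-1}\sum_k\phi(f(k),y^k)$ be the training loss. Let $\rho_\ell(i)=\mathbb E_j|w_{\ell+1}(i,j)|$ be the mean absolute weight leaving unit $i$. Fix $\lambda,\tau>0$ and $\lambda_1\ge0$, and define
$$\mathcal R(W)=\Phi(f)+\frac{\lambda_1}2\|w_1\|^2+\frac\lambda2\sum_{\ell=1}^L\|\rho_\ell\|^2,\qquad
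\mathcal L(W)=\mathcal R(W)+\tau\sum_{\ell=1}^L\mathrm{KL}(p_\ell\|\gamma).\tag{3.2}$$
Let $\mathcal R^*$ and $\mathcal L^*$ be the infima over all networks with $L$ hidden layers, on all spaces of units.

Replacing $w_{\ell+1}(i,j)$ by its conditional expectation given $(\theta_\ell(i),\theta_{\ell+1}(j))$ preserves the features and does not increase $\|\rho_\ell\|$. So for $\lambda_1=0$, $\mathcal L^*$ is the value of the problem in [FLYZ20, Section 5.4], with exponent $r=2$, regularizer $\mathrm{KL}(\cdot\|\gamma)$, and constraints read almost everywhere. The reverse relative entropy also suggested there will not be needed.

## 4 Scaled Gradient Descent and Neural Feature Flow with Regularizers

### 4.1 Scaled Gradient Descent

At finite width $\mathrm{KL}(p_\ell\|\gamma)$ is infinite. We replace it by its Moreau–Yosida envelope:
$$H_\varepsilon(p)=\inf_q\Big\{\frac{\mathcal W(p,q)^2}{2\varepsilon^2}+\mathrm{KL}(q\|\gamma)\Big\},\qquad
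\mathcal L_\varepsilon(W)=\mathcal R(W)+\tau\sum_{\ell=1}^L H_\varepsilon(p_\ell).\tag{4.1}$$
Call a law $q$ *regular* if it has a density in $W^{1,1}_{\rm loc}$ and its score $S_q=\nabla\log(dq/d\gamma)$ lies in $L^2(q)$. The next lemma is the Gaussian version of a construction in [LMSS20].

**Lemma 1.** *Let $p$ have finite support. There are a regular law $q$ and a coupling $(Z,Y)$ of $p$ and $q$ such that*
$$H_\varepsilon(p)=\frac{\|Z-Y\|^2}{2\varepsilon^2}+\mathrm{KL}(q\|\gamma),\qquad S_q(Y)=\frac{Z-Y}{\varepsilon^2}.$$
*Given $Z=z$, the law of $Y$ is $\mathcal N\big(\frac z{1+\varepsilon^2},\frac{\varepsilon^2}{1+\varepsilon^2}I\big)$ conditioned on a convex polyhedron. The polyhedra are found by maximizing a concave function with one variable per atom of $p$.*

Given square-integrable vector fields $s_\ell$ on $\Omega_\ell$, define the back-propagated signals by $D_{L+1}=\nabla\Phi(f)$ and
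$$D_\ell(i)=\nabla\sigma_\ell(\theta_\ell(i))^\top\,\mathbb E_j\big[w_{\ell+1}(i,j)D_{\ell+1}(j)\big]+\tau s_\ell(i)+\lambda_1\mathbf 1_{\ell=1}\,\theta_1(i).\tag{4.2}$$

> **Algorithm 1. Scaled proximal Gradient Descent.** Input a network $W^0$ of width $m$ and a step size $\eta$. Repeat the following $K$ times.
>
> 1. Compute the features by (3.1).
> 2. For each hidden layer, take the coupling of Lemma 1 for $p_\ell$. Independently for each unit, draw $\xi_\ell(i)$ from the law of $Y$ given $Z=\theta_\ell(i)$. Set $s_\ell=(\theta_\ell-\xi_\ell)/\varepsilon^2$.
> 3. Compute the signals by (4.2). Set $w_1^+=w_1-\eta D_1$ and $\tilde w_{\ell+1}(i,j)=w_{\ell+1}(i,j)-\eta\,\sigma_\ell[i]\cdot D_{\ell+1}(j)$.
> 4. Set $w^+_{\ell+1}(i,j)=\operatorname{sgn}(\tilde w_{\ell+1}(i,j))\big(|\tilde w_{\ell+1}(i,j)|-\eta\lambda\rho^+_\ell(i)\big)_+$, where $\rho_\ell^+(i)$ is the unique solution of $\rho=\mathbb E_j(|\tilde w_{\ell+1}(i,j)|-\eta\lambda\rho)_+$. The next iterate is $W^+$.

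Gradients are taken in $L^2$. This is the step-size scaling of [FLYZ20], up to a factor $d$ in the first layer. Step 4 is the proximal map of the $\ell_{1,2}$ penalty.

The algorithm is a stochastic proximal gradient method for the fixed objective $\mathcal L_\varepsilon$. Indeed, the function $\theta'\mapsto\mathbb E_\xi\|\theta'-\xi_\ell\|^2/(2\varepsilon^2)+\mathrm{KL}(q\|\gamma)$ lies above $H_\varepsilon(\mathrm{law}\,\theta')$ and touches it at $\theta_\ell$. Hence $s_\ell$ is an unbiased estimate of the gradient of $H_\varepsilon$ wherever that gradient exists.

### 4.2 Neural Feature Flow

The continuous counterpart uses the exact entropy.

**Definition 1 (Regularized neural feature flow).** This is a locally absolutely continuous curve $W^t$ in $L^2$ with two properties.

1. For almost every $t$, the laws $p_\ell$ are regular and, with $s_\ell=S_{p_\ell}(\theta_\ell)$ and $\operatorname{Sign}(0)=[-1,1]$,
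$$\dot w_1=-D_1,\qquad \dot w_{\ell+1}(i,j)\in-\sigma_\ell[i]\cdot D_{\ell+1}(j)-\lambda\rho_\ell(i)\operatorname{Sign}(w_{\ell+1}(i,j)).$$
2. For all $0\le t'\le t$, we have $\mathcal L(W^t)+\int_{t'}^t\|\dot W\|^2\le\mathcal L(W^{t'})<\infty$.

We do not prove that this flow exists. The results on Algorithm 1 do not use it.

## 5 Analysis of the Regularized DNN

### 5.1 Assumptions

The first two assumptions are in force throughout.

**Assumption 1 (Activation and data).** The function $h$ is real-analytic and non-constant, and $h,h',h''$ are bounded. The inputs are non-zero and pairwise non-parallel.

**Assumption 2 (Loss).** Each $\phi(\cdot,y)$ is non-negative and convex, with Lipschitz derivative.

Examples are the tanh, sigmoid and erf activations with the square or logistic loss. Define
$$\mathrm{out}(W)=\max_{\ell\in[L]}\ \sup_i\big(\mathbb E_j\,w_{\ell+1}(i,j)^2\big)^{1/2}.$$

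**Assumption 3 (Initialization).** $\mathcal L_\varepsilon(W^0)\le M$ and $\mathrm{out}(W^0)\le M$.

Any prescribed features and output for which the matrices $\mathbf K_\ell=\mathbb E_i\,\sigma_\ell[i]\sigma_\ell[i]^\top$ are invertible are realized by the minimum-norm weights
$$w_{\ell+1}(i,j)=\theta_{\ell+1}(j)\cdot\mathbf K_\ell^{-1}\sigma_\ell[i].\tag{5.1}$$
The *regression initialization* [FLYZ20, Algorithm 2] draws the features by the standard Gaussian initialization. It then uses (5.1) between hidden layers and sets the output weights to a constant.

**Proposition 1.** *Fix the variance and output constant of the regression initialization. There are $M,C$ such that, for $\varepsilon\le1$ and $m\ge C\varepsilon^{-(4n+8)}$, it satisfies Assumption 3 with probability at least $1-e^{-\sqrt m}$.*

### 5.2 Duality and Optimal Features

A *dual point* $(r,\nu)$ is a vector $r\in\mathbb R^N$ together with seminorms $\nu_2,\dots,\nu_L$ on $\mathbb R^N$. Set also $\nu_{L+1}(u)=|r\cdot u|$ and $\nu_1(z)=\lambda_1|z|^2/2$. For $\ell\in[L]$, define
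$$U_\ell(z)=\frac{\nu_{\ell+1}(\sigma_\ell(z))^2}{2\lambda},\qquad V_\ell=\nu_\ell-U_\ell,\qquad \pi_\ell\propto e^{-V_\ell/\tau}\gamma.$$
One may read $\nu_\ell(z)$ as the price of building the feature $z$ from the layer below, and $U_\ell(z)$ as its value to the layer above. With $\Phi^*$ the convex conjugate, put
$$\mathrm{Dual}(r,\nu)=-\Phi^*(r)-\tau\sum_{\ell=1}^L\log\int e^{-V_\ell/\tau}d\gamma .$$

For every network, the triangle inequality and Young's inequality give
$$\mathbb E\,\nu_{\ell+1}(\theta_{\ell+1})\le\mathbb E_i\,\rho_\ell(i)\,\nu_{\ell+1}(\sigma_\ell[i])\le\frac\lambda2\|\rho_\ell\|^2+\mathbb E\,U_\ell(\theta_\ell).\tag{5.2}$$
Also $\Phi(f)\ge-\Phi^*(r)-\nu_{L+1}(f)$. Summing gives $\mathcal R(W)\ge-\Phi^*(r)+\sum_\ell\int V_\ell\,dp_\ell$. For laws $q=(q_\ell)$ of finite relative entropy, define
$$J(W,q)=\mathcal R(W)+\tau\sum_\ell\mathrm{KL}(q_\ell\|\gamma).$$
We obtain
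$$J(W,q)\ge\mathrm{Dual}(r,\nu)+\tau\sum_\ell\mathrm{KL}(q_\ell\|\pi_\ell)+\sum_\ell\int V_\ell\,d(p_\ell-q_\ell).\tag{5.3}$$
Taking $q=p$ shows that $\mathrm{Dual}(r,\nu)\le\mathcal L^*$.

**Theorem 1 (Strong duality).** *Some dual point attains $\mathrm{Dual}(r,\nu)=\mathcal L^*$. Its Gibbs measures $p_\ell^*:=\pi_\ell$ do not depend on the choice of maximizer. Every network satisfies*
$$\mathcal L(W)-\mathcal L^*\ge\tau\sum_{\ell=1}^L\mathrm{KL}(p_\ell\|p_\ell^*).$$

### 5.3 A Certificate from Back-propagation

**Definition 2 ($\kappa$-scores).** The fields $s_\ell$ are *$\kappa$-scores of $W$* with respect to regular laws $q_\ell$ if, for each $\ell\in[L]$ and $Y\sim q_\ell$,
$$\mathcal W\big(\mathrm{law}(\theta_\ell,s_\ell),\ \mathrm{law}(Y,S_{q_\ell}(Y))\big)\le\kappa.$$

From the signals (4.2) we form two numbers, $a\ge0$ and $b$:
$$a^2=\|D_1\|^2+\sum_{\ell=1}^L\mathbb E_{i,j}\big(|\sigma_\ell[i]\cdot D_{\ell+1}(j)|-\lambda\rho_\ell(i)\big)_+^2,\qquad
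b=\sum_{\ell=1}^L\big(\langle\theta_{\ell+1},D_{\ell+1}\rangle+\lambda\|\rho_\ell\|^2\big).$$
Along the flow, $a\le\|\dot W\|$ and $b=-\frac12\frac d{dt}\|w\|^2$.

**Theorem 2 (Certificate).** *For every $M$ there are $\kappa_0,C_0,C>0$ with the following property. Let $W$ be any network, and let $s$ be $\kappa$-scores with respect to $q$, where $\kappa\le\kappa_0$ and $J(W,q)\le M$.*

1. *The number $\beta:=b+C_0(a^{2/(N+4)}+a)$ satisfies $\beta\ge a^{2/(N+4)}$.*
2. *Suppose that $\beta+\|w\|^2a^2+\kappa\le\Gamma$ for some $\Gamma\in(0,1]$. Then $\int|S_{q_\ell}|^2dq_\ell\le C$ for all $\ell$. Moreover, there is a dual point with $|r|\le C$ and $\nu_\ell\le C|\cdot|$ for $\ell\ge2$ such that*
$$J(W,q)\le\mathrm{Dual}(r,\nu)+C\sqrt\Gamma\le\mathcal L^*+C\sqrt\Gamma.$$

Part 1 limits the growth of the weights. This is what makes $\|w\|^2a^2$ in Part 2 decay polynomially on average.

### 5.4 Finding the Global Minimum

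**Theorem 3 (Main theorem).** *For every $M$ there are $c,C>0$ with the following property. Let $T=K\eta\ge1$, and suppose that*
$$\varepsilon\le c,\qquad \eta\le c\,\varepsilon^2T^{-2L-1},\qquad m\ge C\,(K/\varepsilon^3)^{4n+8}.$$
*Run Algorithm 1 from any network of width $m$ satisfying Assumption 3. With probability at least $1-e^{-\sqrt m}$,*
$$\big|\mathcal L_\varepsilon(W^K)-\mathcal L^*\big|+\sum_{\ell=1}^L\mathcal W(p_\ell^K,p_\ell^*)^2\le C\big(T^{-1/(2N+8)}+\sqrt\varepsilon\big).$$

For accuracy $\alpha$, take $T$ of order $\alpha^{-(2N+8)}$ and $\varepsilon$ of order $\alpha^2$. Then $K$ and the required width are polynomial in $1/\alpha$. The theorem holds for all positive $\lambda$ and $\tau$, however small. In particular, independent runs learn nearly the same feature distribution in every layer.

**Theorem 4 (Flow).** *Every regularized neural feature flow with $\mathcal L(W^0)\le M$ and $\|w^0\|\le M$ satisfies, for $T\ge1$,*
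$$\tau\sum_\ell\mathrm{KL}(p^T_\ell\|p_\ell^*)\le\mathcal L(W^T)-\mathcal L^*\le C\,T^{-1/(2N+8)}.$$

### 5.5 Consequences

The entropy can also serve only as a device for minimizing $\mathcal R$.

**Corollary 5.** *For every $\alpha>0$ there are $\tau,\varepsilon,\eta,K,m_0$ such that, for all $m\ge m_0$, Algorithm 1 with the regression initialization gives*
$$\mathcal R(W^K)\le\mathcal R^*+\alpha$$
*with probability at least $1-2e^{-\sqrt m}$.*

Control of the penalty also controls the test error. Let $f_W$ be the function of the input computed by $W$, and let $\mathrm{risk}(W)=\mathbb E\,\phi(f_W(x),y)$.

**Corollary 6.** *Let the samples be i.i.d., with $|x|\le d$ and with no mass on any line through the origin. Suppose that $\phi(\cdot,y)$ is $1$-Lipschitz and $\phi(0,y)\le1$. Take $\lambda_1=\lambda=\alpha=N^{-1/2^{L+3}}$ in Corollary 5. Let $W^\circ$ be any fixed network with $\|w^\circ_1\|\le A$ and all $\|\rho^\circ_\ell\|\le A$, where $A\ge1$. With probability at least $1-2/N-2e^{-\sqrt m}$,*
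$$\mathrm{risk}(W^K)\le\mathrm{risk}(W^\circ)+CA^2N^{-1/2^{L+3}},$$
*where $C$ depends only on $h$ and $L$.*

The parameters in Corollary 5 may depend on the sample, so $m$ in this probability is any deterministic lower bound on the width used. Corollary 6 bounds the sample size. It does not give a running time polynomial in $N$.

Finally, entropy alone does not ensure global convergence.

**Proposition 2.** *Let $L\ge3$ and $h=\tanh$, and take the square loss with labels not all zero. Replace the weight penalties in $\mathcal L$ by $\frac\lambda2\|W\|^2$, with $\lambda$ sufficiently small. There is a network $W^0$ with non-degenerate Gaussian features such that the following holds for all sufficiently small $\tau$. Every $L^2$-continuous path from $W^0$ along which the objective does not increase stays at least $\Phi(0)/2$ above the infimum.*

## 6 Conclusions and Future Directions

A gradient method on the weights solves the convex problem over feature distributions, at any depth and without skip connections. Several questions remain open.

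(A) Does the flow of Definition 1 exist for all time?

(B) Our exponents depend on $N$, and our constants are not explicit. We also count iterations without bounding the cost of Step 2. Can structure in the data give efficient bounds?

(C) Do the results extend to unbounded activations such as ReLU?

(D) Can Step 2 be replaced by a simpler form of noise?

## Appendix A. Proof of Theorem 2

### A.1 Main Argument

We use the standard facts (P1)–(P3) of Appendix D and two lemmas. The first says that features of bounded entropy cannot degenerate.

**Lemma 2.** *For every $M$ there is $c_1>0$ such that, if $\tau\mathrm{KL}(q\|\gamma)\le M$ and $|u|=1$, then $q(|u\cdot\sigma_\ell|\ge2c_1)\ge3/4$. In particular, $\int\sigma_\ell\sigma_\ell^\top dq\succeq3c_1^2I$.*

The second says that approximate subgradients are close to gradients at a sufficiently spread random point.

**Lemma 3.** *Let $g$ be $A$-Lipschitz on a Euclidean space, with $g+A|\cdot|^2/2$ convex. Let $Y$ have a density $q$ with $\int|\nabla q|\le A$. Let $Z,P,e$ be random variables with $|P|\le A$ and $e\ge0$ such that, almost surely,*
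$$g(z)\ge g(Z)+P\cdot(z-Z)-A|z-Z|^2-e\quad\text{for all }z.$$
*If $\mathbb Ee+\|Y-Z\|\le A\Gamma$ with $\Gamma\in(0,1]$, then $\|P-\nabla g(Y)\|^2\le C\sqrt\Gamma$. Here $C$ depends only on $A$ and the dimension.*

*Proof of Theorem 2.* Replace each hidden $\Omega_\ell$ by $\Omega_\ell\times[0,1]$, with weights and scores that ignore the new coordinate. We can then realize $Y_\ell\sim q_\ell$ on $\Omega_\ell$ so that
$$\|\theta_\ell-Y_\ell\|\le\kappa,\qquad\|s_\ell-S_{q_\ell}(Y_\ell)\|\le\kappa.\tag{A.1}$$
We take $\kappa_0\le1$ and put $r=\nabla\Phi(f)$. All terms of $J$ are non-negative. Using (P1) and $|f|\le C\|\rho_L\|$, we get
$$\|\rho_\ell\|,\ \|Y_\ell\|,\ \|\theta_\ell\|,\ |f|,\ |r|\le C.$$

In Steps 1–4, fix $\ell\in[L]$. For $i\in\Omega_\ell$ and $j\in\Omega_{\ell+1}$, abbreviate
$$w_{ij}=w_{\ell+1}(i,j),\qquad\sigma_i=\sigma_\ell[i],\qquad\rho_i=\rho_\ell(i),\qquad D_j=D_{\ell+1}(j).$$

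**Step 1: large signals are rare.** By Markov's inequality we can choose $C_1$ and $\kappa_0$ so that each of the events
$$\{\lambda\rho_i>C_1\},\qquad\{|\sigma_i-\sigma_\ell(Y_\ell(i))|>c_1\}$$
has probability at most $1/4$. By Lemma 2, for each unit vector $u$, the inequalities $|u\cdot\sigma_i|\ge c_1$ and $\lambda\rho_i\le C_1$ hold together with probability at least $1/4$.

Fix a constant $B\ge\max(1,|r|,2C_1/c_1)$. If $|D_j|>B$, then $|\sigma_i\cdot D_j|-\lambda\rho_i\ge c_1|D_j|/2$ on a set of $i$ of probability at least $1/4$. Hence
$$\mathbb E_j|D_j|^2\mathbf 1\{|D_j|>B\}\le16a^2/c_1^2.\tag{A.2}$$

**Step 2: the seminorms.** Let $\delta\in(0,1]$ satisfy $\delta\ge a^{2/(N+4)}$. Partition the closed ball of radius $B$ in $\mathbb R^N$ into at most $C\delta^{-N}$ Borel cells of diameter at most $\delta$. Call a cell $E$ *heavy* if $\mathbb P_j(D_j\in E)\ge\delta^{N+2}$, and in that case put $d_E=\mathbb E[D_j\mid D_j\in E]$. Define
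$$\nu_{\ell+1}(u)=\max_{E\text{ heavy}}|d_E\cdot u|,$$
with value $0$ if no cell is heavy. Set $\bar D_j=d_E$ if $D_j$ lies in a heavy cell $E$, and $\bar D_j=0$ otherwise. Then
$$|\bar D_j\cdot u|\le\nu_{\ell+1}(u)\le B|u|.\tag{A.3}$$
For $\ell=L$ the space $\Omega_{L+1}$ is a point, so $\bar D_{L+1}=r$ and $\nu_{L+1}(u)=|r\cdot u|$. We have therefore constructed a dual point.

The cells that are not heavy have total probability at most $C\delta^2$. With (A.2) and $a\le\delta$, this gives
$$\|D_{\ell+1}-\bar D_{\ell+1}\|\le C\delta.\tag{A.4}$$
Put $\psi_i=\nu_{\ell+1}(\sigma_i)$, so that $0\le\psi_i\le C$. Jensen's inequality on the cell attaining the maximum gives
$$(\psi_i-\lambda\rho_i)_+^2\le\delta^{-(N+2)}\,\mathbb E_j(|\sigma_i\cdot D_j|-\lambda\rho_i)_+^2.$$
Consequently
$$\|(\psi-\lambda\rho_\ell)_+\|\le a\,\delta^{-(N+2)/2}\le\delta.\tag{A.5}$$

**Step 3: complementary slackness.** Define
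$$v_i=-\mathbb E_jw_{ij}D_j,\qquad\bar v_i=-\mathbb E_jw_{ij}\bar D_j,\qquad\rho_i^\circ=\mathbb E_j|w_{ij}|\mathbf 1\{D_j\text{ is in no heavy cell}\}.$$
By (A.3), for every $u$,
$$\bar v_i\cdot u\le(\rho_i-\rho_i^\circ)\,\nu_{\ell+1}(u)\le\frac\lambda2(\rho_i-\rho^\circ_i)^2+\frac{\nu_{\ell+1}(u)^2}{2\lambda}.\tag{A.6}$$
Introduce the defects
$$e_\ell(i)=\frac\lambda2\rho_i^2+\frac{\psi_i^2}{2\lambda}-\bar v_i\cdot\sigma_i,\qquad
e'_{\ell+1}(j)=\nu_{\ell+1}(\theta_{\ell+1}(j))+\bar D_j\cdot\theta_{\ell+1}(j).$$
By (A.3), $e'_{\ell+1}\ge0$. The two bounds in (A.6), at $u=\sigma_i$, give
$$e_\ell(i)\ge\frac{(\lambda\rho_i-\psi_i)^2}{2\lambda},\qquad e_\ell(i)\ge\frac\lambda2(\rho_i^\circ)^2.\tag{A.7}$$
By (3.1), $\mathbb E_i\,\bar v_i\cdot\sigma_i=-\langle\bar D_{\ell+1},\theta_{\ell+1}\rangle$. Hence
$$\mathbb Ee_\ell=\frac\lambda2\|\rho_\ell\|^2+\mathbb EU_\ell(\theta_\ell)+\langle\bar D_{\ell+1},\theta_{\ell+1}\rangle.\tag{A.8}$$
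By (5.2), $\mathbb Ee'_{\ell+1}\le\mathbb Ee_\ell$. By (A.5), $\mathbb EU_\ell(\theta_\ell)=\|\psi\|^2/(2\lambda)\le\frac\lambda2\|\rho_\ell\|^2+C\delta$. Using (A.4) and summing over layers, we obtain
$$0\le\sum_\ell\mathbb Ee'_{\ell+1}\le\sum_\ell\mathbb Ee_\ell\le b+C\delta.\tag{A.9}$$

If $a\le1$, take the infimum over admissible $\delta$ to get $b\ge-Ca^{2/(N+4)}$. If $a>1$, then (A.2) gives $\|D_{\ell+1}\|\le Ca$, and so $b\ge-Ca$. This proves Part 1.

For Part 2, take $\delta=\Gamma$. This is admissible because $a^{2/(N+4)}\le\beta\le\Gamma$. Since $b\le\beta$, every expectation in (A.9) is at most $C\Gamma$.

**Step 4: the signals are approximate subgradients.** Split the units $j$ into those in heavy cells, those in other cells, and those with $|D_j|>B$. This gives
$$|v_i-\bar v_i|\le\delta\rho_i+B\rho_i^\circ+\mathbb E_j|w_{ij}||D_j|\mathbf 1\{|D_j|>B\}.$$
By (A.7), (A.2) and Cauchy–Schwarz,
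$$\|v-\bar v\|\le C\big(\Gamma+\sqrt\Gamma+\|w\|a\big)\le C\sqrt\Gamma.$$
Also $|\bar v_i|\le B\rho_i\le C(1+\sqrt{e_\ell(i)})$ by (A.7). Therefore $\hat v_i:=\bar v_i\mathbf 1\{e_\ell(i)\le1\}$ satisfies $|\hat v_i|\le C$ and $|\bar v_i-\hat v_i|^2\le Ce_\ell(i)$. Hence
$$\|v-\hat v\|\le C\sqrt\Gamma.\tag{A.10}$$

Put $Q_\ell(i)=\nabla\sigma_\ell(\theta_\ell(i))^\top\hat v_i$, which is bounded by $C$. We claim that for all $z$,
$$U_\ell(z)\ge U_\ell(\theta_\ell)+Q_\ell\cdot(z-\theta_\ell)-C|z-\theta_\ell|^2-Ce_\ell.\tag{A.11}$$
Indeed, (A.6) at $u=\sigma_\ell(z)$ gives
$$U_\ell(z)\ge U_\ell(\theta_\ell(i))+\bar v_i\cdot(\sigma_\ell(z)-\sigma_i)-e_\ell(i).$$
If $e_\ell(i)\le1$, Taylor's formula for $\sigma_\ell$ proves (A.11). Otherwise $Q_\ell(i)=0$, and (A.11) follows from $0\le U_\ell\le C$.

For $\ell\in[2:L]$, put $P_\ell=-\bar D_\ell$. By (A.3), for all $z$,
$$\nu_\ell(z)\ge P_\ell\cdot z=\nu_\ell(\theta_\ell)+P_\ell\cdot(z-\theta_\ell)-e'_\ell.\tag{A.12}$$
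For the first layer put $P_1=\lambda_1\theta_1$ and $\bar D_1=0$.

**Step 5: the laws are close to Gibbs measures.** For each $\ell\in[L]$, equation (4.2) can be written as
$$\tau s_\ell+P_\ell-Q_\ell=(D_\ell-\bar D_\ell)+\nabla\sigma_\ell(\theta_\ell)^\top(v-\hat v).$$
By (A.1), (A.4), (A.10) and $\|D_1\|\le a\le\Gamma$,
$$\|\tau S_{q_\ell}(Y_\ell)+P_\ell-Q_\ell\|\le C\sqrt\Gamma.\tag{A.13}$$
In particular $\|S_{q_\ell}(Y_\ell)\|\le C$, as claimed. The Lebesgue density of $q_\ell$ therefore satisfies
$$\int|\nabla q_\ell|=\mathbb E|S_{q_\ell}(Y_\ell)-Y_\ell|\le C.$$

The function $U_\ell$ is a maximum of the functions $(d_E\cdot\sigma_\ell)^2/(2\lambda)$, whose first and second derivatives are bounded by $C$. So $U_\ell$ is $C$-Lipschitz and $U_\ell+C|\cdot|^2$ is convex. Lemma 3, applied to (A.11) and (A.12), gives
$$\|Q_\ell-\nabla U_\ell(Y_\ell)\|^2+\|P_\ell-\nabla\nu_\ell(Y_\ell)\|^2\le C\sqrt\Gamma.$$
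For $P_1$ this bound follows directly from (A.1). Combining it with (A.13) yields
$$\tau^2\int\Big|\nabla\log\frac{dq_\ell}{d\pi_\ell}\Big|^2dq_\ell=\|\tau S_{q_\ell}(Y_\ell)+\nabla V_\ell(Y_\ell)\|^2\le C\sqrt\Gamma.$$
Since $\nu_\ell$ is convex and $0\le U_\ell\le C$, (P3) gives $\mathrm{KL}(q_\ell\|\pi_\ell)\le C\sqrt\Gamma$.

**Step 6: the duality gap.** Since $\Phi(f)+\Phi^*(r)=r\cdot f$,
$$J(W,q)-\mathrm{Dual}(r,\nu)=r\cdot f+\mathbb E\nu_1(\theta_1)+\sum_{\ell=1}^L\Big[\frac\lambda2\|\rho_\ell\|^2-\mathbb EV_\ell(Y_\ell)+\tau\mathrm{KL}(q_\ell\|\pi_\ell)\Big].$$
Replacing $Y_\ell$ by $\theta_\ell$ costs at most $C\kappa$, and then the terms in $\nu_1$ cancel. For $\ell\in[2:L]$, use $-\nu_\ell(\theta_\ell)\le\bar D_\ell\cdot\theta_\ell$. Also $r\cdot f=\bar D_{L+1}\cdot\theta_{L+1}$. By (A.8), the gap is at most
$$\sum_\ell\mathbb Ee_\ell+\tau\sum_\ell\mathrm{KL}(q_\ell\|\pi_\ell)+C\kappa\le C\sqrt\Gamma.\qquad\square$$

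### A.2 Proofs of Lemmas

*Proof of Lemma 2.* For $u\ne0$, the analytic function $u\cdot\sigma_\ell$ is not identically zero. For $\ell\ge2$, this holds because $h$ is non-constant.

For $\ell=1$, say $u(1)\ne0$. For each $k\ne1$, differentiate along a direction orthogonal to $x^k$ but not to $x^1$. If $u\cdot\sigma_1\equiv0$, these $N-1$ derivatives give $h^{(N-1)}\equiv0$. This is impossible for a bounded non-constant function.

Hence $\gamma(u\cdot\sigma_\ell=0)=0$. It follows that
$$\sup_{|u|=1}\gamma(|u\cdot\sigma_\ell|<t)\to0\quad\text{as }t\to0.$$
Otherwise, since $\sigma_\ell$ is bounded, a limit point $u$ of a violating sequence would have $\gamma(u\cdot\sigma_\ell=0)>0$. The last inequality of (P1) transfers this uniform smallness to $q$. $\square$

*Proof of Lemma 3.* The gradient of $g$ exists at $Y$ almost surely. Let $u$ be a unit vector and $t>0$. Apply the hypothesis at $z=Y+tu$, and add the semiconvexity bound
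$$g(Y-tu)\ge g(Y)-t\nabla g(Y)\cdot u-At^2/2.$$
We get
$$t\,(P-\nabla g(Y))\cdot u\le\big[g(Y+tu)+g(Y-tu)-2g(Y)\big]+3At^2+e+2A|Y-Z|+2A|Y-Z|^2.$$
The right side is unchanged under $u\mapsto-u$, so it bounds the absolute value of the left side. The bracket has expectation
$$\int\big(g(y+tu)-g(y)\big)\big(q(y)-q(y+tu)\big)\,dy\le A^2t^2.$$
Take $t=\sqrt\Gamma$ and sum over coordinate vectors $u$. This gives $\mathbb E|P-\nabla g(Y)|\le C\sqrt\Gamma$. Finally, $|P-\nabla g(Y)|\le2A$. $\square$

## Appendix B. Proofs of Theorems 1, 3 and 4

We first prove the upper bound on the objective in Theorem 3. We deduce Theorem 1 from it, and then the remaining assertions.

### B.1 The Objective Bound in Theorem 3

**Lemma 4 (Sampling).** *Let $z_1,\dots,z_m$ be fixed vectors and $\xi_1,\dots,\xi_m$ independent random vectors, all of dimension at most $n$. Suppose that each $\xi_i$ is strongly log-concave in the sense of (P2), and that $\Pi=\frac1m\sum_i\mathrm{law}(z_i,\xi_i)$ has second moment at most $A$. Let $\hat\Pi$ be the empirical law of the pairs. If $\zeta\in(0,1]$ and $m\ge C(A,n)\zeta^{-(4n+8)}$, then*
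$$\mathbb P\big(\mathcal W(\hat\Pi,\Pi)>\zeta\big)\le e^{-m\zeta^2/8}.$$

**Lemma 5 (Smoothness).** *Fix a network $W$, fields $\xi_\ell$, and $\varepsilon\le1$. For networks $W'$ on the same spaces, put*
$$\mathcal A(W')=\Phi(f')+\frac{\lambda_1}2\|w_1'\|^2+\frac\tau{2\varepsilon^2}\sum_{\ell=1}^L\|\theta'_\ell-\xi_\ell\|^2.$$
*Let $D$ be the signals at $W$ for $s_\ell=(\theta_\ell-\xi_\ell)/\varepsilon^2$. Let $\nabla\mathcal A$ have components $D_1$ and $\sigma_\ell[i]\cdot D_{\ell+1}(j)$. Then, for every $\Delta$,*
$$\mathcal A(W+\Delta)\le\mathcal A(W)+\langle\nabla\mathcal A,\Delta\rangle+\frac\Lambda2\|\Delta\|^2,$$
*where $\Lambda=C(1+\|w\|)^{2L}\big(\varepsilon^{-2}+(1+\mathrm{out}(W))\max_\ell\|D_\ell\|\big)$.*

Put $\zeta=\varepsilon^3/K$, $G^k=(W^k-W^{k+1})/\eta$ and $g_k=\|G^k\|$. At step $k$, let $q^k_\ell$ and $\Pi^k_\ell=\mathrm{law}(Z,Y)$ be given by Lemma 1. Call the step *good* if, in every layer, the empirical law of $(\theta_\ell^k,\xi_\ell^k)$ is within $\zeta$ of $\Pi_\ell^k$ in $\mathcal W$.

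**Step 1: descent.** We prove by induction that, as long as all steps are good,
$$\mathcal L_\varepsilon(W^{k+1})\le\mathcal L_\varepsilon(W^k)-\frac\eta2g_k^2+\frac{C_2\varepsilon^2}K.\tag{B.1}$$
The constant $C_2$ will come only from the bound $\mathcal L_\varepsilon\le M+1$. We choose $c$ so that $C_2\varepsilon^2\le1$.

Assume that the steps before $k$ are good and satisfy (B.1). For all $k'\le k$, we then have
$$\mathcal L_\varepsilon(W^{k'})\le M+1,\qquad\sum_{k''<k'}\eta g_{k''}^2\le2(M+1),\qquad\|w^{k'}\|\le C\sqrt T.\tag{B.2}$$
The last bound uses Cauchy–Schwarz and $\|w^0\|\le\sqrt L\,M$.

By Lemma 1 and (P1), the couplings at these steps satisfy $\|Z-Y\|\le C\varepsilon$ and have second moments at most $C$. Lemma 4 shows that step $k$ is good with conditional probability at least $1-Le^{-m\zeta^2/8}$. Assume that it is.

At each of these good steps,
$$\|\theta_\ell-\xi_\ell\|\le\|Z-Y\|+2\zeta\le C\varepsilon,\qquad\mathcal W(\mathrm{law}\,\xi_\ell,q_\ell)\le\zeta.\tag{B.3}$$
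Thus $\|s_\ell\|\le C/\varepsilon$, and (4.2) gives $\|D_\ell\|\le CT^{L/2}/\varepsilon$. Soft-thresholding only shrinks weights, so each step increases $\mathrm{out}(W)$ by at most $C\eta\max_\ell\|D_\ell\|$. Hence $\mathrm{out}(W^k)\le CT^{1+L/2}/\varepsilon$. At $W^k$, Lemma 5 therefore holds with
$$\Lambda\le CT^{2L+1}/\varepsilon^2\le1/\eta,$$
provided that $c$ is small.

Drop the index $k$. By Step 4 of the algorithm, $G=\nabla\mathcal A+\chi$, where $\chi_1=0$ and
$$|\chi_{\ell+1}(i,j)|\le\lambda\rho_\ell^+(i),\qquad\chi_{\ell+1}(i,j)\,w^+_{\ell+1}(i,j)=\lambda\rho^+_\ell(i)\,|w^+_{\ell+1}(i,j)|.\tag{B.4}$$
It follows that
$$\langle\chi,w-w^+\rangle\le\lambda\sum_\ell\langle\rho_\ell^+,\rho_\ell-\rho_\ell^+\rangle\le\frac\lambda2\sum_\ell\big(\|\rho_\ell\|^2-\|\rho_\ell^+\|^2\big).$$
Define the surrogate
$$\mathcal S(W')=\mathcal A(W')+\frac\lambda2\sum_\ell\|\rho'_\ell\|^2+\tau\sum_\ell\mathrm{KL}(q_\ell\|\gamma).$$
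The last inequality and Lemma 5 give $\mathcal S(W^+)\le\mathcal S(W)-\eta g^2/2$.

By (B.3) and Lemma 1, $\mathcal S(W)\le\mathcal L_\varepsilon(W)+C\zeta/\varepsilon$. In particular $\mathcal S(W^+)\le C$, so $\|\theta_\ell^+-\xi_\ell\|\le C\varepsilon$. Since $\mathcal W(p_\ell^+,q_\ell)\le\|\theta^+_\ell-\xi_\ell\|+\zeta$, using $q_\ell$ in (4.1) gives
$$\mathcal L_\varepsilon(W^+)\le\mathcal S(W^+)+C\zeta/\varepsilon.$$
As $\zeta/\varepsilon=\varepsilon^2/K$, this proves (B.1).

The width condition implies $K\le\zeta^{-1}\le m^{1/12}$. So all $K$ steps are good except with probability at most $KLe^{-m\zeta^2/8}\le e^{-\sqrt m}$. We work on this event.

**Step 2: the certificate applies.** At any step, couple the empirical law of $(\theta_\ell,\xi_\ell)$ optimally with $(Z,Y)$. Lemma 1 gives
$$\|\theta_\ell-Y\|\le\zeta+C\varepsilon,\qquad\|s_\ell-S_{q_\ell}(Y)\|\le2\zeta/\varepsilon^2\le2\varepsilon.$$
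So the $s_\ell$ are $\kappa$-scores with $\kappa=C\varepsilon$, which is at most $\kappa_0$ for small $c$. Also $J(W^k,q^k)\le\mathcal L_\varepsilon(W^k)\le M+1$. Let $a_k,b_k,\beta_k$ be the quantities of Theorem 2, with bound $M+1$.

We have $\|\rho_\ell-\rho_\ell^+\|\le\eta g_k$ and $\|\chi\|\le C$. The first relation in (B.4) gives $a_k\le Cg_k$. The second gives
$$\langle w,\chi\rangle=\lambda\sum_\ell\|\rho_\ell^+\|^2+\eta\langle G,\chi\rangle.$$
Here and below, pairings with $w$ involve only layers $2,\dots,L+1$. By (3.1),
$$b_k=\langle w,G-\chi\rangle+\lambda\sum_\ell\|\rho_\ell\|^2\le\langle w^k,G^k\rangle+C\eta g_k.$$

**Step 3: the weights grow slowly.** Expand $\|w^{k+1}\|^2$ and use the last bound with the definition of $\beta_k$. This yields
$$\|w^{k+1}\|^2+2\eta\beta_k\le\|w^k\|^2+C\eta\big(g_k^{2/(N+4)}+g_k+g_k^2\big).$$
Sum over $k$, using Hölder's inequality and $\sum_k\eta g_k^2\le C$. Since $\beta_k\ge0$,
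$$\max_{k\le K}\|w^k\|^2+\sum_{k<K}\eta\beta_k\le CT^{1-1/(N+4)}.$$
Using $a_k\le Cg_k$ once more, we obtain
$$\frac1T\sum_{k<K}\eta\big(\beta_k+\|w^k\|^2a_k^2\big)\le CT^{-1/(N+4)}.\tag{B.5}$$

**Step 4: conclusion.** By (B.5), some step $k$ satisfies
$$\beta_k+\|w^k\|^2a_k^2+\kappa\le\Gamma:=C_3\big(T^{-1/(N+4)}+\varepsilon\big).$$
Suppose $\Gamma\le1$. Theorem 2 gives a dual point, bounded by $C$, with
$$J(W^k,q^k)\le\mathrm{Dual}(r,\nu)+C\sqrt\Gamma.\tag{B.6}$$
By Lemma 1 and the score bound in Theorem 2,
$$\mathcal L_\varepsilon(W^k)=J(W^k,q^k)+\frac{\tau\varepsilon^2}2\sum_\ell\int|S_{q^k_\ell}|^2dq^k_\ell\le J(W^k,q^k)+C\varepsilon^2.$$
The remaining steps increase $\mathcal L_\varepsilon$ by at most $C_2\varepsilon^2$ in total. Therefore
$$\mathcal L_\varepsilon(W^K)\le\mathcal L^*+C\big(T^{-1/(2N+8)}+\sqrt\varepsilon\big).\tag{B.7}$$
If $\Gamma>1$, then (B.7) follows from $\mathcal L_\varepsilon(W^K)\le M+1$ and $\mathcal L^*\ge0$. $\square$

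### B.2 Proof of Theorem 1

**Lemma 6 (Moving the features).** *Let $\mathcal R(W)\le M$. For $\ell\in[L]$, let $Y_\ell$ be defined on $\Omega_\ell$, with $\|Y_\ell-\theta_\ell\|\le\kappa\le1$ and $\mathbb E\,\sigma_\ell(Y_\ell)\sigma_\ell(Y_\ell)^\top\succeq c_0I$. Then some network $W'$ has features $Y_\ell$ and satisfies $\mathcal R(W')\le\mathcal R(W)+C\kappa$. Here $C$ also depends on $c_0$.*

Apply Section B.1 along a sequence $T\to\infty$, $\varepsilon\to0$. Use the regression initialization, so that $M$ is fixed by Proposition 1. Choose an outcome in the good event for each run.

By (B.6), we obtain networks $W$, laws $q$ and uniformly bounded dual points with
$$J(W,q)\le M+1,\qquad\mathcal W(p_\ell,q_\ell)\to0,\qquad J(W,q)\le\mathrm{Dual}(r,\nu)+o(1).$$
Realize optimal couplings of $p_\ell$ and $q_\ell$ on $\Omega_\ell\times[0,1]$. Lemmas 2 and 6 give networks $W'$ with feature laws $q_\ell$ and
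$$\mathcal L^*\le\mathcal L(W')\le J(W,q)+o(1).$$
Hence $\mathrm{Dual}(r,\nu)\to\mathcal L^*$.

Along a subsequence, the vectors $r$ converge and, by Arzelà–Ascoli, the seminorms converge locally uniformly to seminorms. The integrals in $\mathrm{Dual}$ converge by dominated convergence, and $\Phi^*$ is lower semicontinuous. So the limit is a maximizer.

The stated inequality is (5.3) with $q=p$. It shows that the feature laws of any minimizing sequence converge in relative entropy to the Gibbs measures of any maximizer. These measures are therefore unique. $\square$

### B.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $q_\ell$ be given by Lemma 1 at $W^K$. Then $\mathcal W(p^K_\ell,q_\ell)\le C\varepsilon$, and both laws have second moments at most $C$. Apply (5.3) at a dual maximizer:
$$\mathcal L_\varepsilon(W^K)\ge J(W^K,q)\ge\mathcal L^*+\tau\sum_\ell\mathrm{KL}(q_\ell\|p^*_\ell)-C\varepsilon.$$
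With (B.7), this bounds both $|\mathcal L_\varepsilon(W^K)-\mathcal L^*|$ and the relative entropies. Finally, (P3) and the triangle inequality give
$$\mathcal W(p^K_\ell,p_\ell^*)^2\le C\varepsilon^2+C\,\mathrm{KL}(q_\ell\|p_\ell^*).\qquad\square$$

*Proof of Theorem 4.* For almost every $t$, Theorem 2 applies with $q=p$, $\kappa=0$ and $J=\mathcal L$. Put $g=\|\dot W\|$. Definition 1 gives $a\le g$, $\frac d{dt}\|w\|^2=-2b$ and $\int_0^\infty g^2\le M$. Hence
$$\frac d{dt}\|w\|^2+2\beta\le C\big(g^{2/(N+4)}+g\big).$$
Integrating as in Step 3 of Section B.1 gives
$$\frac1T\int_0^T\big(\beta+\|w\|^2a^2\big)\,dt\le CT^{-1/(N+4)}.$$
By Theorem 2, $\mathcal L(W^t)\le\mathcal L^*+CT^{-1/(2N+8)}$ for some $t\le T$; the case $\Gamma>1$ is again trivial. Since $\mathcal L(W^t)$ does not increase, the bound holds at $T$. The other inequality is Theorem 1. $\square$

### B.4 Proofs of Lemmas

*Proof of Lemma 1.* Let $z$ range over the distinct atoms of $p$. For a vector $\omega=(\omega_z)$, put
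$$u_\omega(y)=\max_z\Big\{\omega_z-\frac{|y-z|^2}{2\varepsilon^2}\Big\},\qquad\Psi(\omega)=\sum_zp(z)\omega_z-\log\int e^{u_\omega}d\gamma.$$
The function $\Psi$ is concave and invariant under adding a constant to $\omega$. On $\{\max_z\omega_z=0\}$ the integral is bounded below, so $\Psi\to-\infty$ at infinity there. Hence $\Psi$ has a maximizer. Normalize it so that $q=e^{u_\omega}\gamma$ is a probability measure.

Let $E_z$ be the polyhedron on which $z$ attains the maximum. Ties form a null set. So $\Psi$ is differentiable, and stationarity gives $q(E_z)=p(z)$.

Take $Y\sim q$ and put $Z=z$ when $Y\in E_z$. The formulas for the score and the conditional law follow, and $q$ is regular. Moreover,
$$\frac{\|Z-Y\|^2}{2\varepsilon^2}+\mathrm{KL}(q\|\gamma)=\sum_zp(z)\omega_z.$$
For any coupling $(Z',Y')$ of $p$ with a law $q'$, we have $|Z'-Y'|^2/(2\varepsilon^2)\ge\omega_{Z'}-u_\omega(Y')$. Also $\mathrm{KL}(q'\|\gamma)\ge\mathbb Eu_\omega(Y')$ by (P1). Thus our coupling is optimal. $\square$

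*Proof of Lemma 4.* We use the standard quantization argument for empirical measures. Let $X_i=(z_i,\xi_i)$, with mean $\bar X_i$. The Poincaré inequality gives $\mathbb E|X_i-\bar X_i|^2\le n$ and $\mathbb E|X_i-\bar X_i|^4\le n^2+4n$.

Fix $R\ge1$. The fraction of indices with $|\bar X_i|>R$ is at most $A/R^2$. For these indices, transport the atom at $X_i$ to the law of $X_i$. The total expected squared cost is at most $2nA/R^2$.

For the other indices, project onto the ball of radius $2R$, and round to a $1/R$-net of that ball with at most $CR^{4n}$ points. Do this to both the atoms and the laws. By the fourth-moment bound, the expected squared cost is at most $C/R^2$.

At each net point, the empirical mass is unbiased, with variance at most its mean divided by $m$. By Cauchy–Schwarz, the expected total variation distance between the rounded measures is at most $CR^{2n}/\sqrt m$. The ball has diameter $4R$, so
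$$\mathbb E\,\mathcal W(\hat\Pi,\Pi)^2\le C\big(R^{-2}+R^{2n+2}/\sqrt m\big).$$
Taking $R=m^{1/(4n+8)}$ gives $\mathbb E\,\mathcal W(\hat\Pi,\Pi)\le\zeta/2$. This distance is an $m^{-1/2}$-Lipschitz function of $(\xi_1,\dots,\xi_m)$, so (P2) completes the proof. $\square$

*Proof of Lemma 5.* Let $\Delta\theta_\ell$ and $\Delta\sigma_\ell$ be the changes in $\theta_\ell$ and $\sigma_\ell[\cdot]$. Since $\sigma_\ell$ is bounded and Lipschitz,
$$\|\Delta\theta_{\ell+1}\|\le C\|\Delta w_{\ell+1}\|+C\|w\|\,\|\Delta\theta_\ell\|.$$
So $\|\Delta\theta_\ell\|\le C(1+\|w\|)^L\|\Delta\|$ for all $\ell\le L+1$.

Expand $\mathcal A$ as a function of the features and the output. The second-order terms are at most $C\varepsilon^{-2}\sum_\ell\|\Delta\theta_\ell\|^2$. By (4.2), the first-order terms equal
$$\langle D_1,\Delta w_1\rangle+\sum_{\ell=1}^L\Big\langle D_{\ell+1},\ \Delta\theta_{\ell+1}-\mathbb E_i\big[w_{\ell+1}\nabla\sigma_\ell(\theta_\ell)\Delta\theta_\ell\big]\Big\rangle.$$
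By (3.1), this is $\langle\nabla\mathcal A,\Delta\rangle$ plus
$$\sum_{\ell=1}^L\Big\langle D_{\ell+1},\ \mathbb E_i\big[\Delta w_{\ell+1}\Delta\sigma_\ell+w_{\ell+1}\big(\Delta\sigma_\ell-\nabla\sigma_\ell(\theta_\ell)\Delta\theta_\ell\big)\big]\Big\rangle.$$
For every $i$, we have $|\mathbb E_jw_{\ell+1}(i,j)D_{\ell+1}(j)|\le\mathrm{out}(W)\|D_{\ell+1}\|$. Hence the $\ell$-th summand is at most
$$C\|D_{\ell+1}\|\big(\|\Delta\|\,\|\Delta\theta_\ell\|+\mathrm{out}(W)\|\Delta\theta_\ell\|^2\big).$$
Combining these bounds proves the lemma. $\square$

*Proof of Lemma 6.* Put $Y_{L+1}=f$, and let $\mathbf K_\ell$ be the Gram matrix of $\sigma_\ell(Y_\ell)$. Define
$$\Delta_{\ell+1}(j)=Y_{\ell+1}(j)-\mathbb E_i\,w_{\ell+1}(i,j)\,\sigma_\ell(Y_\ell(i)).$$
Then $\mathbb E|\Delta_{\ell+1}|\le\kappa+C\|\rho_\ell\|\kappa\le C\kappa$. Set $w'_1=Y_1$ and
$$w'_{\ell+1}(i,j)=w_{\ell+1}(i,j)+\Delta_{\ell+1}(j)\cdot\mathbf K_\ell^{-1}\sigma_\ell(Y_\ell(i)).$$
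This network has features $Y_\ell$ and output $f$. Moreover, $\rho'_\ell\le\rho_\ell+C\kappa$ and $\|w_1'\|\le\|w_1\|+\kappa$. $\square$

## Appendix C. Additional Results

### C.1 Proof of Proposition 1

The first-layer features are i.i.d. from a fixed non-degenerate Gaussian. Given layers $1,\dots,\ell$, the features of layer $\ell+1$ are i.i.d. centered Gaussians, with covariance a fixed multiple of $\mathbf K_\ell$.

Suppose inductively that the conditional law $q_\ell$ of layer $\ell$ has covariance between $cI$ and $CI$. Then $\mathrm{KL}(q_\ell\|\gamma)\le C$. After rescaling, Lemma 4 gives $\mathcal W(p_\ell,q_\ell)\le\varepsilon$, except with probability $e^{-cm\varepsilon^2}$. In that case $H_\varepsilon(p_\ell)\le C$ and $\|\theta_\ell\|\le C$.

Lemma 2 and Hoeffding's inequality give $cI\preceq\mathbf K_\ell\preceq CI$, except with probability $Ce^{-cm}$. This continues the induction.

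By (5.1), $|w_{\ell+1}(i,j)|\le C|\theta_{\ell+1}(j)|$ for $\ell<L$. The output weights are constant. Hence $\mathrm{out}(W^0)\le C$ and $\mathcal R(W^0)\le C$. Since $m\varepsilon^2\ge m^{5/6}$ and $m\ge C$, the failure probabilities sum to at most $e^{-\sqrt m}$. $\square$

### C.2 Proof of Corollary 5

We have $\mathcal R\le\mathcal L_\varepsilon$. By Theorem 3 and Proposition 1, it suffices to show that $\mathcal L^*\to\mathcal R^*$ as $\tau\to0$.

Let $W$ be any network. By (5.1) and Lemma 2, there is a network $W^\gamma$ whose feature laws all equal $\gamma$. Place the two networks side by side, giving their units total masses $1-t$ and $t$. Divide their weights between hidden layers by $1-t$ and $t$ respectively, and put no connections across.

Every unit keeps its feature and its value of $\rho_\ell$. The output is $(1-t)f+tf^\gamma$. Thus the new network has $\mathcal R\le(1-t)\mathcal R(W)+t\mathcal R(W^\gamma)$, and its Gram matrices are at least $ctI$.

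Enlarge the spaces of units, and add $\kappa$ times an independent standard Gaussian to each feature. The resulting laws have finite relative entropy. For small $\kappa$, Lemma 6 realizes them while increasing $\mathcal R$ by at most $C(W,t)\kappa$. This construction does not involve $\tau$. Therefore
$$\limsup_{\tau\to0}\mathcal L^*\le(1-t)\mathcal R(W)+t\mathcal R(W^\gamma)+C(W,t)\kappa.$$
Let $\kappa\to0$, then $t\to0$, and take the infimum over $W$. $\square$

### C.3 Proof of Corollary 6

In this proof, constants depend only on $h$ and $L$. Put $t=\lambda^2$ and $t_\ell=t^{2^{L-\ell}}$. Write $\mathrm{hull}$ for the pointwise closed, absolutely convex hull. Define
$$\mathcal G_1=\{x\mapsto h(v\cdot x/d):|v|\le1/t_1\},\qquad\mathcal G_{\ell+1}=\{h\circ(g/t_\ell):g\in\mathrm{hull}\,\mathcal G_\ell\}.$$

Consider a network with $\|w_1\|\le B$ and all $\|\rho_\ell\|\le B$, where $B\ge1$. We claim that the activation of unit $i$ in layer $\ell$ is within uniform distance $\Delta_\ell(i)\le C$ of a member of $\mathcal G_\ell$, with $\|\Delta_\ell\|\le CBt_\ell$.

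For $\ell=1$ this follows from Markov's inequality. For the inductive step, substitute the approximants into the next layer. The mean uniform error in the pre-activations is at most $\langle\rho_\ell,\Delta_\ell\rangle\le CB^2t_\ell$. The units $j$ with $\mathbb E_i|w_{\ell+1}(i,j)|>1/t_\ell$ have mass at most $Bt_\ell$, and we approximate them by $h(0)$. Since $h$ is bounded and Lipschitz,
$$\|\Delta_{\ell+1}\|^2\le CB^2t_\ell=CB^2t_{\ell+1}^2.$$
This proves the claim. It follows that $f_W$ is within $CB^2t$ of $B\cdot\mathrm{hull}\,\mathcal G_L$.

By (P4), the Rademacher complexity of $\mathcal G_L$ is at most
$$CN^{-1/2}\,t_1^{-1}\prod_{\ell<L}t_\ell^{-1}\le Ct,$$
because $N^{-1/2}=t^{2^{L+1}}$. Hence, with probability at least $1-1/N$, all such networks satisfy $\mathrm{risk}(W)\le\Phi(f)+CB^2t$.

On the event of Corollary 5, $\mathcal R(W^K)\le\Phi(0)+\alpha\le2$. So $B^2=4/\lambda$ is admissible, and
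$$\mathrm{risk}(W^K)\le\mathcal R(W^K)+C\lambda\le\mathcal R(W^\circ)+C\lambda.$$
Finally, Hoeffding's inequality gives $\mathcal R(W^\circ)\le\mathrm{risk}(W^\circ)+CA^2\lambda$ with probability at least $1-1/N$. $\square$

### C.4 Proof of Proposition 2

By (5.1), some network has all feature laws equal to $\gamma$ and fits the labels exactly. For small $\lambda$, the infimum is therefore at most $\Phi(0)/2$, for every $\tau$.

Since $|\tanh z|\le\min(1,|z|)$, every network satisfies $|f|\le\sqrt N\|w\|^L$. As $L\ge3$, there is $t_0>0$, independent of $\tau$, such that the objective is at least $\Phi(0)+\lambda\|w\|^2/4$ whenever $\|w\|\le t_0$.

Take centered isotropic Gaussian features and output $0$, realized by (5.1). Choosing the variances successively small enough gives a network $W^0$ with $\|W^0\|\le t_0/2$. For small $\tau$, its objective is below $\Phi(0)+\lambda t_0^2/4$.

A continuous path from $W^0$ along which the objective does not increase cannot reach $\|w\|=t_0$. Its objective therefore stays at least $\Phi(0)$. $\square$

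## Appendix D. Preliminary

**(P1) Entropy inequality.** We have $\int g\,dq\le\mathrm{KL}(q\|\gamma)+\log\int e^gd\gamma$. Taking $g=|y|^2/4$ bounds the second moment of $q$ by $C(1+\mathrm{KL}(q\|\gamma))$. Taking a multiple of an indicator gives
$$q(E)\log\frac1{\gamma(E)}\le\mathrm{KL}(q\|\gamma)+\log2.$$

**(P2) Strong log-concavity.** Call $\mu$ *strongly log-concave* if $\mu\propto e^{-V}\gamma$ with $V$ convex, possibly taking the value $+\infty$. Products of such laws are again of this form. They satisfy the log-Sobolev inequality
$$\mathrm{KL}(q\|\mu)\le\frac12\int\Big|\nabla\log\frac{dq}{d\mu}\Big|^2dq$$
(see [BL00]). Consequently $\mathrm{Var}_\mu(g)\le\int|\nabla g|^2d\mu$. Also, for $1$-Lipschitz $g$, we have $\mu(g>\int g\,d\mu+t)\le e^{-t^2/2}$.

**(P3) Bounded perturbations.** Let $\pi\propto e^U\mu$, with $\mu$ strongly log-concave and $0\le U\le A$. By [HS87] and [OV00, BGL01] respectively,
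$$\mathrm{KL}(q\|\pi)\le\frac{e^A}2\int\Big|\nabla\log\frac{dq}{d\pi}\Big|^2dq,\qquad\mathcal W(q,\pi)^2\le2e^A\,\mathrm{KL}(q\|\pi).$$

**(P4) Rademacher complexity** [BM02]. With independent uniform signs $\epsilon_k$, let
$$\mathrm{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_k\epsilon_kg(x^k)\Big|.$$
It is at most $B/\sqrt N$ for linear functions of norm at most $B$ on the unit ball. It is unchanged by passing to the closed absolutely convex hull. It satisfies
$$\mathrm{Rad}(h\circ\mathcal G)\le2\,\mathrm{Lip}(h)\,\mathrm{Rad}(\mathcal G)+|h(0)|/\sqrt N.$$
For a $1$-Lipschitz loss bounded by $B$ on $\mathcal G$, with probability at least $1-1/N$, the risk exceeds the training loss by at most $C\big(\mathrm{Rad}(\mathcal G)+B\sqrt{\log N/N}\big)$, uniformly over $\mathcal G$.
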